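# The Price of Locality in Linear Gaussian Causal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal domain adaptation selects features on which a predictor fitted in a source domain stays accurate in a target domain. Javidian, Pandey and Jamshidi make this scalable by searching only the Markov blanket of the target variable, which loses nothing when the transfer bias must be exactly zero. We determine what is lost when some transfer bias is allowed, in linear Gaussian models whose domains differ by a mean shift of Mahalanobis length at most $\Delta$.

The mean squared total bias of the whole blanket is within a factor $1+\Delta^2$ of that of the best feature set. This factor is optimal in two senses, already for blankets with two features. Searching all subsets within a fixed distance of the target variable does not improve it. Neither does any polynomial-time selection algorithm that is given the full model, unless P = NP (NP = RP if inputs must be faithful). For target risk, the exact factor is $(2+\Delta^2)^2/(4+4\Delta^2)$. For the most predictive set with transfer bias at most $\varepsilon>0$, no constant factor is attainable in either sense. We also show that locality can fail without cancellation between edge weights.

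## 1 Introduction

A regression fitted in one domain can fail in another when some mechanisms of the underlying system change. A causal remedy is to regress the target variable $T$ only on a *separating set*, that is, on features given which $T$ is independent of the context variable $C$ [2, 3]. Exhaustive search for the best such set is exponential in the number of features. Javidian, Pandey and Jamshidi [1, Theorem 1] show that, under faithfulness, the search can be confined to the Markov blanket $\mathbf{Mb}(T)$. Their algorithm SCTL enumerates only subsets of the blanket.

That theorem concerns sets with exactly zero transfer bias. There are two reasons to want more. First, an independence test on finite data also accepts sets that are only nearly separating. Second, as [1, 2] point out, the total bias has a second term, caused by discarded information, and a little transfer bias may buy a large reduction in it. We ask whether the restriction to the blanket survives this trade-off.

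**Example 1 (A useful feature outside the blanket).** Let $C=0$ in the source and $C=1$ in the target. Let $T\sim N(0,1)$ and

$$Z=1200\,C+e_Z,\quad U=Z+e_U,\quad Y=T+U+12\,C+e_Y,\quad W=T+Y+e_W,$$

where the noises are independent centered Gaussians with variances $1,100,1,0.1$, in this order. The features in $\mathbf{Mb}(T)$ are $U,Y,W$. Every subset of these that contains $Y$ or $W$ has absolute transfer bias at least $1$, and the other subsets say nothing about $T$. So no subset of the blanket has target mean squared error below $1$. Yet $\{Y,W,Z\}$ has absolute transfer bias $0.011$ and target error $0.091$. Omitting $U$ makes $Y$ look noisy, so the regression puts almost no weight on the shifted mechanism of $Y$. Including $Z$ then stops the shift that would arrive through $U$.

Our contributions, all for linear Gaussian models with a mean shift, are as follows.

- We find the exact worst-case cost of restricting the search to the blanket, for both total bias and target risk. The cost is the same for a neighborhood of any fixed radius (Theorems 1 and 2).
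- We prove that beating these factors is NP-hard, even when one mechanism shifts and every Markov blanket has at most six members. On the same class of graphs, the best *nearly* separating set is NP-hard to approximate within any constant factor (Theorem 2).
- We show that, under large shifts, an arbitrarily distant feature can be needed for every choice of nonzero weights between system variables (Theorem 3).
- We prove a dichotomy for graphs whose features form a connected subgraph, allowing latent confounders. Either the blanket is optimal without any search, or every feature is needed in some faithful model (Theorem 4).

## 2 Related Work

**Locality of Invariant Prediction.** Pfister et al. [4] locate an optimal invariant set, the stable blanket, inside the Markov blanket of a directed acyclic graph (DAG). The paper [1] allows latent confounders. Xiang [5] treats hidden variables and cycles, and Kühne et al. [6] study the stable blanket in prediction-intervention games. Javidian [7] gives transfer guarantees when the conditional law of $T$ given the whole blanket is invariant. Our results are consistent with these, and show where the locality principle stops.

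**Relaxing Invariance.** Anchor regression [8] trades invariance against accuracy through a continuous penalty. Kostin et al. [9] study the value of invariant candidate models in finite samples. Counterfactual normalization and graph surgery [10, 11] show that combining features can recover stable information that no separating set provides. Our triangle on $T,Y,W$ is their basic phenomenon. Uhler et al. [12] show that nearly unfaithful Gaussian models are common. We know of no earlier determination of the cost of the blanket restriction when transfer bias is allowed.

**Computational Limits.** Gu et al. [13] prove that it is NP-hard to decide, from the covariances of two environments, whether a nontrivial invariant set exists. Their theorem imposes neither faithfulness nor a small blanket, the two conditions that make the search in [1] efficient. Our lower bound holds under both, with a randomized reduction, and gives exact approximation thresholds. Hardness of sparse regression [14] comes from a limit on the number of features, which we do not impose. Our masking device adapts the span program for graph connectivity [15]. Bounding the loss of misweighted least squares by the Kantorovich inequality is classical; see [16].

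## 3 Theory

This section states the problem, the assumptions and the results. Definitions and standard facts are in Appendix A, and proofs are in Appendix B.

### 3.1 Problem: Feature Selection with Transfer Bias

Let $F$ be the set of $n$ features, which excludes $T$ and $C$. The source domain is $C=0$ and the target domain is $C=1$. For $S\subseteq F$, put

$$\hat T^s_S=\mathbb E(T\mid S,C=0),\qquad \hat T^t_S=\mathbb E(T\mid S,C=1).$$

As in [1, 2], selecting $S$ means predicting with $\hat T^s_S$ in the target. In our models the *transfer bias* $b(S)=\hat T^t_S-\hat T^s_S$ and the *source risk* $v(S)=\operatorname{Var}(T\mid S,C)$ are constants. The mean squared *total bias* and the *target risk* are

$$\begin{aligned}
\operatorname{Bias}(S)&=\mathbb E\big[(\hat T^t_F-\hat T^s_S)^2\mid C=1\big]=b(S)^2+v(S)-v(F),\\
\operatorname{Risk}(S)&=\mathbb E\big[(T-\hat T^s_S)^2\mid C=1\big]=b(S)^2+v(S).
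\end{aligned}$$

Call $S$ *$\varepsilon$-separating* if $|b(S)|\le\varepsilon$.

**Task 1 (Selection with ratio $\rho\ge1$).** Find $S\subseteq F$ that meets one of the following goals, specified in advance.

- (a) $\operatorname{Bias}(S)\le\rho\min_{S'\subseteq F}\operatorname{Bias}(S')$.
- (b) $\operatorname{Risk}(S)\le\rho\min_{S'\subseteq F}\operatorname{Risk}(S')$.
- (c) $S$ is $\varepsilon$-separating, and $v(S)\le\rho\,v(S')$ for every $\varepsilon$-separating $S'\subseteq F$.

SCTL addresses goal (c) with $\varepsilon=0$ and $\rho=1$.

### 3.2 Assumptions

**Assumption 1 (Linear Gaussian mean shift).** The causal graph $G$ is an acyclic directed mixed graph (ADMG) on $\{C,T\}\cup F$. It has no arrowhead at $C$ and no edge $C\to T$. The vector $X$ of system variables $\{T\}\cup F$ satisfies

$$X=\Lambda X+\delta C+e,\qquad e\sim N(0,\Omega),\quad \Omega\succ0,$$

with $C\sim N(0,1)$ independent of $e$. Here $\Lambda_{ij}=0$ unless $j\to i$, and $\delta_i=0$ unless $C\to i$. For $i\ne j$, $\Omega_{ij}=0$ unless $i\leftrightarrow j$.

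A *model* always means one that satisfies Assumption 1. Its two domains are $N(0,\Sigma)$ and $N(\mu,\Sigma)$, where $\mu=(I-\Lambda)^{-1}\delta$. Its *shift size* is

$$(\mu^\top\Sigma^{-1}\mu)^{1/2}=(\delta^\top\Omega^{-1}\delta)^{1/2}.$$

A model is *faithful* if the law of $(C,X)$ is faithful to $G$. The two domains have the same conditional independences, so a faithful model meets the causal domain adaptation assumptions of [1]. Its $0$-separating sets are exactly the sets that $m$-separate $C$ from $T$.

### 3.3 Theoretical Results

Write $B=\mathbf{Mb}(T)\setminus\{C\}$ and

$$K(\Delta)=\frac{(2+\Delta^2)^2}{4(1+\Delta^2)}.$$

Selecting the whole blanket, with no subset search, gives an elementary guarantee.

**Theorem 1.** *In every model of shift size at most $\Delta$, and for every $S\subseteq F$,*

$$\operatorname{Bias}(B)\le(1+\Delta^2)\operatorname{Bias}(S),\qquad \operatorname{Risk}(B)\le K(\Delta)\operatorname{Risk}(S).$$

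Our main result is that neither local search nor efficient computation improves this guarantee. Let $\mathcal M_\Delta$ be the class of models of shift size at most $\Delta$ in which $G$ is a DAG, $C$ has one child, $|B|=2$, and every Markov blanket has at most six members.

**Theorem 2.** *Fix a rational $\Delta>0$ and one of the following versions of Task 1:*

- *goal (a), with a constant $\rho<1+\Delta^2$;*
- *goal (b), with a constant $\rho<K(\Delta)$;*
- *goal (c), with any constants $\varepsilon>0$ and $\rho$.*

*Then the following statements hold.*

1. *For every $r$, there is a faithful model in $\mathcal M_\Delta$ in which every solution contains a feature at distance greater than $r$ from $T$.*
2. *The task is NP-hard on $\mathcal M_\Delta$, even when the graph and all parameters are given, with numerators and denominators polynomial in $n$.*
3. *On faithful models in $\mathcal M_\Delta$ with rational parameters, the task has no polynomial-time algorithm unless NP = RP. Under the randomized exponential time hypothesis, it has no algorithm with running time $2^{o(n)}$ times a polynomial in the input length.*

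Under these complexity assumptions, the theorem rules out every running time of the form $f(|\mathbf{Mb}(T)|)$ times a polynomial.

The models behind Theorem 2 are faithful after perturbation, but they rely on near cancellations. The next result shows that the failure of locality does not. Its shifts grow, as Theorem 1 requires for an unbounded ratio of risks.

**Theorem 3.** *For $r\ge1$, consider the DAG with edges*

$$T\to Y\to W,\quad T\to W,\quad Z\to U_r\to\dots\to U_1\to Y,\quad C\to Y,\quad C\to Z.$$

*Fix arbitrary nonzero weights on the edges between system variables. Let $\delta_Y=M^2$ and $\delta_Z=M^6$. Let all noise variances be $1$, except that $\operatorname{Var}e_W=1/M$ and $\operatorname{Var}e_{U_r}=M^4$.*

*As $M\to\infty$, the set $\{Y,W,Z\}$ has transfer bias $O(M^{-3})$ and target risk $O(1/M)$. Every set $S$ without $Z$ has either $v(S)=1$ or $|b(S)|\ge cM$, for a constant $c>0$.*

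Finally, the phenomenon is not confined to specially designed graphs. Call a feature *indispensable for $G$* if, in some faithful model on $G$, it belongs to every minimizer of the total bias.

**Theorem 4.** *Let $G$ be an ADMG as in Assumption 1.*

1. *If $C\notin\mathbf{Mb}(T)$, then $\operatorname{Bias}(B)=0$ in every model on $G$.*
2. *If $C\in\mathbf{Mb}(T)$, fix a collider path between $C$ and $T$. Every feature joined to an interior vertex of this path by a path of features, possibly of length zero, is indispensable. In particular, if $F$ induces a connected subgraph, every feature is indispensable.*

These two cases are the two branches of SCTL. When the features are connected and SCTL has to search, the graph alone does not justify excluding any feature from the minimization of total bias.

## 4 The Hard Instances

We hide a favorable combination of the two blanket features so that selecting it requires a Hamiltonian path. Fix rationals $\Delta>0$ and $0\le x<w\le1/2$, and an integer $r\ge0$. Let $D$ be a loopless digraph on $\{1,\dots,p\}$, with $p\ge3$. The large integers $\tau$ and $M$ are chosen below. All noises are independent centered Gaussians.

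**Step 1 (The blanket).** Let $\operatorname{Var}T=\tau$ and

$$Y=T+\Delta C+e_Y,\qquad W=wY+(1-w)T+e_W,$$

with $\operatorname{Var}e_Y=1$ and $\operatorname{Var}e_W=w(1-w)$. For $y\in[0,1]$, define the linear combination

$$L_y=\frac{(y-w)Y+(1-y)W}{1-w}=T+y(\Delta C+e_Y)+\frac{1-y}{1-w}e_W.$$

Thus $L_1=Y$ and $L_w=W$. The noise in $L_y$ has variance

$$q(y)=w+\frac{(y-w)^2}{1-w}\le1.$$

Regressing $T$ on $L_y$ in the source gives source risk and transfer bias

$$\frac{\tau\,q(y)}{\tau+q(y)}\qquad\text{and}\qquad-\frac{\tau\Delta y}{\tau+q(y)}.\tag{1}$$

In the source, $Y-W$ is uncorrelated with both $T$ and $W$. So regressing on $(Y,W)$ is the same as regressing on $L_w$.

**Step 2 (The masks).** For each vertex $u$ of $D$, add a root feature $H_u$ of variance $M^2$. Add a feature $A_{uu'}$ for each arc $u\to u'$, and one further feature $Z$:

$$A_{uu'}=H_{u'}-H_u+2W+e_{uu'},\qquad Z=H_1-H_p+L_x-2(p-1)W+e_Z.\tag{2}$$

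The new noises have variance $M^{-2}$. We expand $L_x$ and collect terms, so that the inputs of $Z$ are $H_1,H_p,Y,W$.

**Step 3 (The copies).** Attach a directed chain of copies to each of $Y,W,H_1,\dots,H_p$. A copy is a feature equal to its predecessor plus noise of variance $M^{-2}$. Replace each input in (2) by a copy used for no other input. Leave the first $r$ copies of $Y$ and of $W$ unused.

The resulting model has shift size $\Delta$ and $B=\{Y,W\}$. A copy has one parent, at most two children and at most three spouses, and all other blankets are smaller than six. So the model lies in $\mathcal M_\Delta$. The feature $Z$ has distance greater than $r$ from $T$. For fixed $r$, the number $n$ is linear in the number of vertices and arcs of $D$.

For a directed Hamiltonian path $\pi$ from $1$ to $p$, let

$$S_\pi=\{Z\}\cup\{A_{uu'}:u\to u'\text{ lies on }\pi\}.$$

The members of $S_\pi$ sum to $L_x$ plus small noise.

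**Proposition 1.** *For every $\eta\in(0,1)$ there are integers $\tau,c,c'$, independent of $D$, such that for $M=cn^4$ the following hold.*

- *(i) $|v(F)-w|\le\eta$.*
- *(ii) Every $S_\pi$ satisfies $|b(S_\pi)+\Delta x|\le\eta$ and $|v(S_\pi)-q(x)|\le\eta$.*
- *(iii) Every set $S$ that contains no $S_\pi$ satisfies*

$$v(S)\ge1/\eta,\qquad\text{or}\qquad |b(S)|\ge\Delta w-\eta\ \text{ and }\ v(S)\le2.\tag{3}$$

*These statements remain true if each edge weight and each inverse noise variance is changed by at most $2^{-n^{c'}}$.*

**Remark 1.** The Gaussian test used by SCTL thresholds the partial correlation of $T$ and $C$ given $S$. Its square is

$$\frac{b(S)^2\sigma^2}{v(S)+b(S)^2\sigma^2},\qquad \sigma^2=\operatorname{Var}(C\mid S)\in\Big[\frac1{1+\Delta^2},\,1\Big].$$

Take $x=0$, $w=1/2$ and small $\eta$. The absolute partial correlation is then $O(\eta)$ for $S_\pi$. Under the second alternative of (3), it is at least a positive constant depending only on $\Delta$. Hence Theorem 2 also holds for goal (c) with any sufficiently small positive threshold on the partial correlation.

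**Remark 2.** The lower bounds concern the predictors used in [1, 2], namely source regressions on feature subsets. They do not apply to methods that reweight features. Indeed, $L_x$ is a function of the blanket.

## Conclusion

For linear Gaussian mean shifts, the locality theorem of [1] has no lossless extension to a positive tolerance or to the total bias. What remains is the guarantee of Theorem 1. The whole blanket attains it, and no local selection rule improves it in the worst case. Under standard complexity assumptions, no polynomial-time rule does either. Our results are at the population level. The corresponding factors for nonlinear models, and under a quantitative faithfulness condition, are left open.

## A Basic Definitions and Concepts

An interior vertex of a path is a *collider* if both of its edges on the path have arrowheads at it. A *collider path* has only colliders in its interior. The blanket $\mathbf{Mb}(T)$ consists of the vertices joined to $T$ by a collider path. The *distance* from a feature to $T$ is the least number of edges on a path between them that avoids $C$.

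A path is *$m$-connecting given $S$* if its noncolliders lie outside $S$ and each collider is in $S$ or has a descendant in $S$. Two vertices are *$m$-separated by $S$* if no such path joins them. A law is *faithful* to $G$ if its conditional independences are exactly the $m$-separations.

We use the following known facts.

**F1 (Blanket property [17], [1, Theorem 2]).** In every model, $T$ is independent of all remaining variables given $\mathbf{Mb}(T)$. Hence $\hat T^s_B=\hat T^s_F$ and $\hat T^t_B=\hat T^t_F$.

**F2 (Generic faithfulness [18]).** Almost all linear Gaussian parameters of a DAG give a faithful law. The same holds for an ADMG. Replacing bidirected edges by hidden parents gives one faithful model, and partial covariances are rational functions of the parameters.

**F3 (Kantorovich inequality [19]).** If $A$ is symmetric with eigenvalues in $[1,\kappa]$, then
$$(z^\top Az)(z^\top A^{-1}z)\le\frac{(\kappa+1)^2}{4\kappa}(z^\top z)^2.$$

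**F4 (Schwartz–Zippel [20]).** Suppose each variable is drawn independently and uniformly from a set of $N$ values. Then a nonzero polynomial of degree $d$ vanishes with probability at most $d/N$.

**F5 (Hamiltonian paths [21, 22]).** Deciding whether a digraph has a Hamiltonian path between two given vertices is NP-complete. The randomized exponential time hypothesis says that, for some $c>0$, 3-SAT on $N$ variables has no randomized $O(2^{cN})$-time algorithm. Under it, the path problem has no randomized $2^{o(m)}$-time algorithm, where $m$ counts vertices and arcs.

## B Proofs of Theoretical Results

### Proof of Theorem 1

By F1, we may replace $B$ by $F$. The linear form $\hat T^s_F-\hat T^s_S=a^\top X$ has source variance $v(S)-v(F)$ and target mean $b(S)-b(F)$. By Cauchy–Schwarz, $|a^\top\mu|\le\Delta(a^\top\Sigma a)^{1/2}$. Therefore

$$|b(F)|\le|b(S)|+\Delta\sqrt{v(S)-v(F)}\le\sqrt{1+\Delta^2}\,\sqrt{\operatorname{Bias}(S)}.$$

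Since $\operatorname{Bias}(F)=b(F)^2$, the first inequality follows.

For the second, let $\Gamma=\Sigma+\mu\mu^\top$, and let $\iota$ be the coordinate vector of $T$. Write $T-\hat T^s_S=a_S^\top X$. Then $\iota^\top a_S=1$, so

$$\operatorname{Risk}(S)=a_S^\top\Gamma a_S\ge1/(\iota^\top\Gamma^{-1}\iota).$$

Also $a_F=\Sigma^{-1}\iota/(\iota^\top\Sigma^{-1}\iota)$. With $z=\Sigma^{-1/2}\iota$ and $A=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$, we obtain

$$\frac{\operatorname{Risk}(F)}{\operatorname{Risk}(S)}\le\frac{(z^\top Az)(z^\top A^{-1}z)}{(z^\top z)^2}.$$

The eigenvalues of $A$ lie in $[1,1+\Delta^2]$, so F3 completes the proof. ∎

### Proof of Proposition 1

Choose $\tau\ge2/\eta$ so large that the two values in (1) are within $\eta/3$ of $q(y)$ and $-\Delta y$, for all $y\in[0,1]$. By F1 and Step 1, this gives (i).

Norms and inner products below are those of $L^2$ in the source. Constants in $O(\cdot)$ may depend on $\Delta,w,x,\tau$, but not on $D$, $S$ or $M$.

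**Features as edges.** Every feature $V$ is a sum of three orthogonal parts,

$$V=\operatorname{sig}(V)+m(V)^\top H+\operatorname{noise}(V).$$

The *signal* $\operatorname{sig}(V)$ lies in $\operatorname{span}(Y,W)$ and has norm $O(n)$. The last part is a combination of the noises of variance $M^{-2}$ and has norm $O(n^2/M)$. The last two parts are also orthogonal to $T$ and $e_Y$.

Regard the features as oriented edges of a multigraph on $\{0,1,\dots,p\}$:

| Feature | Edge | Signal |
|---|---|---|
| $Y$ or a copy | loop at $0$ | $Y$ |
| $W$ or a copy | loop at $0$ | $W$ |
| $H_u$ or a copy | $0\to u$ | $0$ |
| $A_{uu'}$ | $u\to u'$ | $2W$ |
| $Z$ | $p\to1$ | $L_x-2(p-1)W$ |

Then $m(V)$ is the signed incidence vector of the edge $V$, with coordinate $0$ omitted.

A *cycle* means a simple cycle of the underlying undirected multigraph, including loops and pairs of parallel edges. Its signal is the sum of the signals of its edges, signed by the direction of traversal. The masks cancel in the corresponding signed sum of features.

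Let $\mathcal L(S)$ be the span of the signals of the cycles contained in $S$. Let $P$ be the orthogonal projection of $T$ onto $\mathcal L(S)$.

**Regression on $S$ is close to regression on $\mathcal L(S)$.** Put $\xi=n^4/M\le1$. We claim that

$$v(S)=\|T-P\|^2+O(\xi),\qquad b(S)=-\Delta\langle P,e_Y\rangle+O(\sqrt\xi).\tag{4}$$

In the basis $(Y,W)$, the coordinates of every cycle signal are $O(n)$ and are integer multiples of a fixed rational. The coordinates of $P$ are $O(1)$. By Cramer's rule, $P$ is a combination of at most two cycle signals of $S$, with coefficients $O(n)$. The signed sum of the features on a cycle differs from its signal by $O(n^3/M)$. So $\operatorname{span}(S)$ contains a variable within $O(\xi)$ of $P$, and

$$\sqrt{v(S)}\le\|T-P\|+O(\xi).\tag{5}$$

Conversely, write $\hat T^s_S=\sum_{V\in S}\lambda_VV$, and put

$$f=\sum_V\lambda_V\operatorname{sig}(V),\qquad h=\sum_V\lambda_Vm(V).$$

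Since $\|\hat T^s_S\|\le\sqrt\tau$, we have $\|h\|_2\le\sqrt\tau/M$.

Choose a spanning forest of the edge set $S$. Subtracting multiples of fundamental cycles from $\lambda$ gives a vector $\lambda'$ supported on the forest, with $\sum_V\lambda'_Vm(V)=h$. Deleting a forest edge $V$ splits its tree into two parts, at least one of which omits $0$. The sum of $h$ over that part is $\pm\lambda'_V$. Hence $|\lambda'_V|\le\|h\|_1=O(n/M)$.

The variable $\ell=f-\sum_V\lambda'_V\operatorname{sig}(V)$ lies in $\mathcal L(S)$, and $\|f-\ell\|=O(\xi)$. By orthogonality,

$$\sqrt{v(S)}\ge\|T-f\|\ge\|T-\ell\|-O(\xi)\ge\|T-P\|-O(\xi).\tag{6}$$

Inequalities (5) and (6) give the first part of (4). They also give

$$\|\ell-P\|^2=\|T-\ell\|^2-\|T-P\|^2=O(\xi).$$

The context enters the model only through $e_Y+\Delta C$, and $T$ has mean zero in both domains. So $b(S)=-\Delta\langle f,e_Y\rangle$. The second part of (4) follows.

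**The possible subspaces.** A cycle that avoids $Z$ has signal $\pm Y$ or a multiple of $W$.

Traverse a cycle through $Z$ in the direction of $Z$. The rest of the cycle is a simple path from $1$ to $p$. This path uses at most $p-1$ arcs of $D$, and at most $p-2$ if it visits $0$. Each arc contributes $2W$ if traversed forward and $-2W$ otherwise. The signal is therefore $L_x-2gW$ for an integer $g\ge0$. Moreover, $g=0$ exactly when the cycle is some $S_\pi$. For $g\ge1$,

$$L_x-2gL_w=-(2g-1)L_y,\qquad y=w+\frac{w-x}{2g-1}\in[w,1].$$

The set $S_\pi$ is a single cycle, so $\mathcal L(S_\pi)=\operatorname{span}(L_x)$.

If $S$ contains no $S_\pi$, then $\mathcal L(S)$ is zero, or the span of some $L_y$ with $y\in[w,1]$, or $\operatorname{span}(Y,W)$. In the first case, $\|T-P\|^2=\tau$. In the other two, $P$ is the regression on some $L_y$ with $y\in[w,1]$. Choose $c$ so that both errors in (4) are at most $\eta/3$. Then (1) gives (ii) and (iii), with slack $\eta/3$ in every inequality.

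**Perturbation.** We have

$$v(S)=\Sigma_{TT}-\Sigma_{TS}\Sigma_{SS}^{-1}\Sigma_{ST},\qquad b(S)=\mu_T-\Sigma_{TS}\Sigma_{SS}^{-1}\mu_S.$$

Also $\Sigma^{-1}=(I-\Lambda)^\top\Omega^{-1}(I-\Lambda)$ and $(I-\Lambda)^{-1}=\sum_{j=0}^n\Lambda^j$. Thus, in a neighborhood of inverse polynomial radius, $\Sigma,\Sigma^{-1},\mu$ and their first derivatives have norm $2^{\operatorname{poly}(n)}$. Since $\|\Sigma_{SS}^{-1}\|\le\|\Sigma^{-1}\|$, so do the gradients of $v(S)$ and $b(S)$, uniformly in $S$. For large $c'$, the permitted perturbations change these quantities by at most $\eta/3$. ∎

### Proof of Theorem 2

We first choose $w,x,\eta$ so that the following holds.

> (∗) If $D$ has a Hamiltonian path from $1$ to $p$, then no set satisfying (3) solves the task.

*Goal (a).* Choose a rational $w\in(0,1/2]$ with $1+(1-w)\Delta^2>\rho$. Put $x=w/(1+(1-w)\Delta^2)$. By Proposition 1,

$$\operatorname{Bias}(S_\pi)=\Delta^2x^2+\frac{(w-x)^2}{1-w}+O(\eta)=\frac{\Delta^2w^2}{1+(1-w)\Delta^2}+O(\eta).$$

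For small $\eta$, a set satisfying (3) has $\operatorname{Bias}(S)\ge\Delta^2w^2-O(\eta)$. This gives (∗).

*Goal (b).* Take $w=1/2$ and $x=1/(2+\Delta^2)$. Then

$$\operatorname{Risk}(S_\pi)=\frac{1+\Delta^2}{2+\Delta^2}+O(\eta).$$

Since $v(S)\ge v(F)$, a set satisfying (3) has risk at least $(2+\Delta^2)/4-O(\eta)$. The ratio of these bounds tends to $K(\Delta)$ as $\eta\to0$, which gives (∗).

*Goal (c).* Multiplying $T$ by a constant multiplies every $b(S)$ by that constant and every $v(S)$ by its square. It does not change the shift size. So we may assume $\varepsilon<\Delta/2$. Take $w=1/2$, $x=0$ and

$$\eta<\min\{\varepsilon,\ \Delta/2-\varepsilon,\ 1/(2\rho)\}.$$

Then $S_\pi$ is $\varepsilon$-separating and $v(S_\pi)\le2$. An $\varepsilon$-separating set that satisfies (3) has $v(S)\ge1/\eta>2\rho$. This gives (∗).

In each case, (∗) also holds after the perturbations allowed in Proposition 1. We perturb $\delta_Y$ and the inverse variance of $e_Y$ only downward, so the model stays in $\mathcal M_\Delta$.

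*Statement 1.* Let $D$ be the path $1\to2\to3$, and choose a faithful perturbation by F2. By (∗) and Proposition 1(iii), every solution contains $Z$.

*Statement 2.* Given $D$, construct the model with $r=0$. Its parameters have polynomially bounded numerators and denominators. Run the supposed algorithm, and compute $b(S)$ and $v(S)$ exactly for its output $S$. Accept if and only if (3) fails, taking $\eta$ rational.

If the Hamiltonian path exists, we accept by (∗). Otherwise every set satisfies (3), and we reject. By F5, the task is NP-hard.

*Statement 3.* Draw each edge weight and inverse noise variance independently from a rational grid of $2^{3n}$ values in its permitted interval. The resulting input has polynomial length.

A partial correlation vanishes exactly when a corresponding minor of the precision matrix of $(C,X)$ vanishes. Faithfulness therefore amounts to the nonvanishing of at most $(n+2)^22^n$ polynomials, each of degree at most $3(n+2)$. By F2, none is identically zero. By F4, the model is unfaithful with probability at most $3(n+2)^34^{-n}$. This is below $1/3$, because $n\ge10$ in our construction.

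Apply the decision rule of Statement 2, rejecting if the algorithm exceeds its time bound or returns no set. The rule never accepts a negative instance. It accepts a positive instance whenever the sampled model is faithful. So a polynomial-time algorithm would give NP = RP. Since $n$ is linear in the size of $D$, the subexponential bound follows from F5. ∎

### Proof of Theorem 3

Write

$$Y=\alpha T+\gamma U_1+M^2C+e_Y,\qquad W=\beta T+\lambda Y+e_W.$$

Given $S$, put $S_0=S\setminus\{Y,W\}$. Let $\zeta$ be $\gamma U_1+M^2C+e_Y$ minus its source regression on $S_0$. Let $\nu$ be the source variance of $\zeta$, and let $d$ be its target mean. The chain structure gives:

| Case | $\nu$ | $\lvert d\rvert$ |
|---|---|---|
| $S_0$ contains some $U_i$ | $\Theta(1)$ | $M^2$ |
| $S_0=\emptyset$ | $\Theta(M^4)$ | $\Theta(M^6)$ |
| $S_0=\{Z\}$ | $\Theta(M^4)$ | $M^2$ |

In the source, $S_0$ is independent of $(T,\zeta,e_W)$. So regressing on $S$ amounts to regressing on the selected members of

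$$Y'=\alpha T+\zeta,\qquad W'=\beta T+\lambda Y'+e_W.$$

If neither is selected, then $v(S)=1$. If $Y'$ alone, $W'$ alone, or both are selected, the coefficient of $\zeta$ in the predictor is, respectively,

$$\frac{\alpha}{\alpha^2+\nu},\qquad
\frac{\lambda(\beta+\lambda\alpha)}{(\beta+\lambda\alpha)^2+\lambda^2\nu+1/M},\qquad
\frac{\alpha}{\alpha^2+(1+\beta^2M)\nu}.$$

The transfer bias is $-d$ times this coefficient.

If $\beta+\lambda\alpha=0$, selecting $W'$ alone gives $v(S)=1$. In every other case, the absolute value of the coefficient is at least a constant times $1/(M\nu)$. A set without $Z$ falls in one of the first two rows of the table, where $|d|/\nu=\Theta(M^2)$. Its absolute transfer bias is therefore at least $cM$.

For $\{Y,W,Z\}$, the third row and the third coefficient give $b=O(M^{-3})$. Also $v\le1/(1+\beta^2M)$, because $W-\lambda Y=\beta T+e_W$. ∎

The same three formulas, with $\operatorname{Var}e_W=0.1$ and $(\nu,d)=(1,12)$, $(102,1212)$ and $(101,12)$, give the numbers in Example 1.

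### Proof of Theorem 4

Statement 1 follows from F1. For Statement 2, note that total bias and target risk have the same minimizers. It suffices to find a model, not necessarily faithful, in which some set has smaller risk than every set without the given feature $Z$. These finitely many strict inequalities persist under small perturbations, and F2 then supplies a faithful model.

Write the collider path as $C\to A_1\leftrightarrow\dots\leftrightarrow A_k$, followed by $A_k\leftarrow T$ or $A_k\leftrightarrow T$. Let $A_i=Z_0,Z_1,\dots,Z_m=Z$ be a shortest path of features from $\{A_1,\dots,A_k\}$ to $Z$. Call it the *side path*. Set the parameters of all edges off these two paths to zero. Features off the paths are then independent noise and can be ignored.

**The collider path.** Put

$$A_j=H_j-H_{j-1}+e_j\qquad(1\le j\le k).$$

Here $H_0=-\delta C$ for a scalar $\delta$, the variables $H_1,\dots,H_{k-1}$ are hidden with variance $M^2$, and $H_k,e_1,\dots,e_k$ are standard normal. All are independent.

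If the last edge is $T\to A_k$, take $T=H_k$. If it is bidirected, let $H_k$ be hidden and let $T$ be $H_k$ plus independent noise. This adds the same constant to every risk, so in both cases we may compute risks for predicting $H_k$.

**The side path.** Give it generic parameters. We show that selecting $S$ on this path amounts to observing $H_i-H_{i-1}+e_i$ with additional independent noise. The variance $\nu(S)\in[0,\infty]$ of this noise depends on neither $M$ nor $\delta$. Put $J=S\cap\{Z_1,\dots,Z_m\}$.

- If $m=0$, then $\nu(S)=0$ when $A_i\in S$, and $\nu(S)=\infty$ otherwise.
- Suppose the first edge is $A_i\to Z_1$. Then $(Z_1,\dots,Z_m)=aA_i+\zeta$, with $\zeta$ independent of the collider path. If $A_i\in S$, then $\nu(S)=0$. Otherwise, the generalized least squares estimate of $A_i$ is sufficient, and $1/\nu(S)=a_J^\top\operatorname{Cov}(\zeta_J)^{-1}a_J$.
- Suppose the first edge has an arrowhead at $A_i$. It adds a term $\zeta$ to $A_i$, where $(\zeta,Z_1,\dots,Z_m)$ is independent of the $H_j$ and $e_j$. Then $\nu(S)=\operatorname{Var}(\zeta\mid J)$ if $A_i\in S$, and $\nu(S)=\infty$ otherwise.

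Let $S^*$ consist of $Z$, all $A_j$ with $j\ne i$, and the colliders of the side path. In the third case, include $A_i$ as well. We can arrange that

$$\nu(S^*)<\infty,\qquad \nu(S^*)\ne\nu(S)\ \text{ whenever }Z\notin S.\tag{7}$$

For $m=0$ this is immediate. For $m\ge1$, the side path is $m$-connecting given its colliders. So $Z$ is dependent on $A_i$ given those colliders, and $\nu(S^*)$ is finite. Add independent noise of variance $\theta$ to the recorded value of $Z$. Then $\nu(S^*)$ stays finite and increases strictly with $\theta$, while sets without $Z$ are unaffected. Thus (7) holds for all but finitely many $\theta$.

The modified law is still a model on the same graph. This is clear if the last edge has an arrowhead at $Z$. Otherwise, $Z$ is a root with the single child $Z_{m-1}$. Write the old $Z$ as a multiple of the new $Z$ plus an independent residual, and absorb the residual into the noise of that child.

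**Comparison of risks.** Put $\omega(S)=1/(1+k+\nu(S))$ if $S$ contains every $A_j$ with $j\ne i$, and $\omega(S)=0$ otherwise. We claim that, as $M\to\infty$,

$$\operatorname{Risk}(S)\longrightarrow1-\omega(S)+\delta^2\omega(S)^2.\tag{8}$$

Let $\lambda_j$ be the coefficient of the $j$th observation in the source predictor, with $\lambda_j=0$ if that observation is missing. The predictor has variance at most $1$. So the coefficients are bounded, and $|\lambda_j-\lambda_{j+1}|\le1/M$.

If an observation is missing, all coefficients tend to zero and $v(S)\to1$. Otherwise,

$$(1-\lambda_k)^2+\sum_j\lambda_j^2+\nu(S)\lambda_i^2\le v(S)\le1-\omega(S).$$

The upper bound comes from setting every coefficient equal to $\omega(S)$. Among constant vectors, this choice uniquely minimizes the left side, with value $1-\omega(S)$. Hence every $\lambda_j$ tends to $\omega(S)$, and $v(S)\to1-\omega(S)$. In both cases $b(S)=-\delta\lambda_1$, so (8) follows.

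Choose $\delta^2=1/(2\omega(S^*))$. The function $1-\omega+\delta^2\omega^2$ then has its unique minimum at $\omega(S^*)>0$. By (7), no set without $Z$ has this value of $\omega$. For large $M$, the set $S^*$ therefore has strictly smaller risk than every set without $Z$. ∎
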